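# Round-Optimal Privacy-Preserving Sparse PCA in Distributed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of Ge, Wang, Wang and Liu for distributed private sparse PCA contains an optimization term that decays geometrically with the number of rounds, and more slowly under stricter privacy. We ask whether this term belongs to their algorithm or to the problem. We show that it belongs to the problem, and that its optimal ratio is the privacy error itself.

Let $N$ providers each hold $m$ records from a $d$-dimensional spiked model with an $s$-sparse spike and eigengap $\lambda$, and put $\xi=sd/(Nm^2\epsilon^2\lambda^2)$. In a high-dimensional regime where no provider can succeed alone, the minimax squared error of $T$-round $(\epsilon,\delta)$-private protocols is
$$\min\{1,\ \xi+\xi^{T-1}\min(s,d\xi)\},$$
up to a constant factor and logarithmic factors multiplying $\xi$. The lower bound allows arbitrary messages, local computation and reuse of records. A polynomial-time algorithm attains it without an initial estimate.

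## 1 Introduction

Sparse principal component analysis estimates a leading eigenvector of a $d\times d$ covariance matrix, assuming that it has only $s$ nonzero entries. Suppose that the samples are divided among institutions that do not trust the server coordinating them. Everything they send must then be differentially private. Every exchange with the server also takes time and coordination, so the number of rounds is a resource alongside the sample size.

For this setting, Ge et al. [13] introduced DPS-PCA, a noisy truncated power iteration. Starting from a sufficiently good initial point, they bound its error by the sum of a statistical term, a privacy term and a geometrically decaying optimization term. They compare the first term with a minimax lower bound. Of the third, they observe that its decay slows as privacy becomes stricter.

We ask the minimax question for the third term: *how fast can any private protocol converge?* Without privacy one round suffices, since the providers can send their data. With privacy, a provider can still send a noisy covariance matrix or run many iterations locally. It is therefore not evident that the optimal error should depend on the number of rounds at all.

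**Related works.** Noisy power iterations were analyzed in [14, 5], and truncated ones in [25]. These works give guarantees for particular algorithms. Minimax results are available for noninteractive locally private PCA with bounded data [24], and for dense federated PCA by aggregation of private local estimates [21]. Private sparse PCA with a trusted curator is studied in [19]. None of these results describes the risk as a function of the number of rounds.

A second line of work studies the value of interaction. For locally private sparse *mean* estimation, the sample complexity is proportional to $sd$ and interaction saves exactly a factor $\log(ed/s)$ [1]. Polynomial dependence on $d$ persists for providers with several records [26]. Separations between consecutive numbers of rounds are known for pointer chasing [17]. Noninteractive and two-message protocols for vertically partitioned regression are compared in [4].

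Closest in technique are the lower bounds for dense spikes under matrix–vector queries [22] and linear measurements [18]. From them we take the idea that knowledge of the spike can grow only geometrically. Their observations are linear functions of a matrix, whereas ours are arbitrary private functions of samples.

We also use three existing tools. The cut-and-paste inequality [15, 9] was brought to local privacy in [11]. The combination of a sparse product prior with an orthogonality argument comes from [2]. Bounding mutual information through a log-Sobolev inequality follows the approach in [3], and the inequality we need is due to Bauerschmidt and Bodineau [6].

**Our Contributions.** We treat the leading eigenvector in the Gaussian spiked model.

(i) We prove a geometric lower bound on the error of every $T$-round private protocol. It covers local sample sizes from one record up to, within logarithms, the size at which a provider could solve the problem alone.

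(ii) We match it with a power iteration on growing random windows of coordinates.

(iii) We deduce that the number of providers needed for constant accuracy is proportional to
$$sd\cdot\min\{d^{1/T},\,s^{1/(T-1)}\},$$
up to logarithms. For $s\le\sqrt d$ the successive values are $d^2s,\ ds^2,\ ds^{3/2},\ ds^{4/3},\dots$

To our knowledge, this is the first determination of the round-by-round minimax risk of private sparse PCA, even for one record per provider.

## 2 Collaborative PCA with Limited Interaction

Provider $i\in[N]$ holds records $X_i=(x_{i1},\dots,x_{im})$ in $\mathbb R^d$, and $n=Nm$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a vector $v$ and a set $B$, the vector $v_B$ agrees with $v$ on $B$ and vanishes elsewhere.

**Definition 2.1 ($T$-Round Protocol).** A protocol starts from public randomness $\Pi_0$, independent of the data. In round $t$ the providers independently draw messages $Y_{it}$ from densities $k_{it}(\cdot\mid\Pi_{t-1},X_i)$, taken with respect to fixed $\sigma$-finite measures. The transcript becomes $\Pi_t=(\Pi_{t-1},Y_{1t},\dots,Y_{Nt})$. The output is a unit vector $\hat v(\Pi_T)$.

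Anything that the server broadcasts is a function of the transcript, so the definition includes iterations of the kind used in [13].

**Definition 2.2 (Privacy against the Server).** Let $0<\epsilon<1$ and $0\le\delta<1/2$. A protocol is $(\epsilon,\delta)$-private if
$$\Pr(\Pi_T\in\mathcal E\mid X)\le e^\epsilon\Pr(\Pi_T\in\mathcal E\mid X')+\delta$$
for every event $\mathcal E$ and all collections $X,X'$ of $n$ records that differ in one record.

**Assumption 2.3.** The records are independent with law $P_\theta=\mathcal N(0,I_d+\theta\theta^\top)$, where
$$\theta\in\Theta(s,\lambda)=\{\theta:\ \|\theta\|_0\le s,\ \lambda\le\|\theta\|^2\le1\},\qquad s\le d.$$

The target is $v=\theta/\|\theta\|$. We study
$$\mathcal R_T=\inf\ \sup_{\theta\in\Theta(s,\lambda)}\mathbb E_\theta\sin^2\angle(\hat v,v),$$
where the infimum is over $(\epsilon,\delta)$-private $T$-round protocols. The answer is expressed through
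$$\xi=\frac{sd}{Nm^2\epsilon^2\lambda^2},\qquad R_T(x)=\min\{1,\ x+x^{T-1}\min(s,dx)\}.\tag{2.1}$$

## 3 Windowed Privacy-Preserving Sparse PCA Algorithm

The noise needed to protect a message grows with the number of coordinates reported. While the iterate is poorly aligned with $v$, it is better to learn a few coordinates accurately than all of them badly.

Here is the idea, ignoring logarithms. An iterate with squared overlap $f$ lets the server locate the large entries of $v$ in a random window containing a fraction $f/\xi$ of the coordinates. The next iterate then has squared overlap $f/\xi$. The first round either examines a block of the covariance matrix, which gives $f=1/(d\xi)$, or finds one coordinate of large variance as in [16], which gives $f=1/s$.

Let $\delta>0$, and let $C_1,C_2,C_3$ be sufficiently large constants, chosen in that order. Set
$$\ell=\log(end),\quad \Lambda=1+\lfloor\log_2s\rfloor,\quad L=\Lambda\lceil\log_2n\rceil,\quad \kappa=C_3\ell^9\log(2/\delta),$$
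$$\Gamma=\frac2{\kappa\xi},\qquad \eta_0=\frac{C_2\ell^2s}{n\lambda^2},\qquad \eta=C_2\ell^7\log(2/\delta)\,\xi.$$
We have not optimized the logarithms. If $\kappa\xi\ge1$, the server outputs a fixed vector, so assume $\Gamma>2$.

Replace $T$ by $\min\{T,2+\lceil\log_2s\rceil\}$. Divide the $n$ records in advance into $T$ batches of sizes $n_t\ge\lfloor n/T\rfloor$. A *window of fraction $f$* is a fresh, public, uniformly random subset of $[d]$ of size $\lceil fd\rceil$. Normalizing the zero vector gives $e_1$.

---

**Algorithm 1** Windowed private power iteration

For each $r\in\{1,2,4,\dots,2^{\Lambda-1}\}$, run $\lceil\log_2n\rceil$ copies of the following thread. All $L$ threads run in parallel and answer their queries by Algorithm 2.

1. Set $f_0=\min(1,64/r)$ and $g=\min(1,\Gamma/d)$. If $T=1$, reset $g=1$. Set $f_1=\max(f_0,g)$. Draw a window $B_0$ of fraction $f_0$.
2. In round 1, do one of the following.
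   - *Block start*, if $g\ge f_0$. Draw a window $B_1$ of fraction $f_1$ and query $\{(j,e_l):j\in B_1,\ l\in B_0\}$. This gives one thresholded column $\bar y$ for each $l$. Let $u_1$ be the longest column, normalized.
   - *Diagonal start*, if $g<f_0$. Query $\{(l,e_l):l\in B_0\}$. Let $u_1=e_l$ for the $l$ with the largest raw answer.
3. In rounds $t=2,\dots,T$, set $f_t=\min(1,\Gamma f_{t-1})$ if $t<T$, and $f_T=1$. Draw a window $B_t$ of fraction $f_t$. Query $\{(j,u_{t-1}):j\in B_t\}$ and let $u_t=\bar y/\|\bar y\|$.

**Output:** among the columns $\bar y$ obtained by all threads in round $T$, the one with the largest $\|\bar y\|/\tau$, normalized.

---

**Algorithm 2** Answering a query in round $t$

**Input:** a set $E$ of pairs $(j,u)$, where $j\in[d]$ and $\|u\|=1$.

1. For each $(j,u)\in E$, each provider clips $x_j\langle u,x\rangle$ to $[-C_1\ell,C_1\ell]$ and sums over its records $x$ in batch $t$. It sends each sum with independent centered Gaussian noise of variance $8L(C_1\ell)^2|E|\log(2/\delta)/\epsilon^2$.
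2. The server adds the $N$ reports, divides by $n_t$ and subtracts $u_j$. This is the raw answer $y_{(j,u)}$.
3. Set $\tau^2=(\lambda^2/s)(\eta_0+\eta|E|/d)$. The thresholded answer $\bar y$ keeps the entries of $y$ that exceed $2\tau$ in magnitude and is zero elsewhere.

---

Every query has at most $d^2$ entries, so the running time is polynomial in $n$ and $d$.

## 4 Analysis of Accuracy-Privacy-Interaction Tradeoff

We first state the guarantees of Algorithm 1 and then the matching lower bound. The proofs are in the appendices.

**Theorem 4.1 (Privacy of Algorithm 1).** Algorithm 1 is $(\epsilon,\delta)$-private.

*Proof.* Appendix §A.1. □

**Theorem 4.2 (Convergence of Algorithm 1).** Suppose that $m\epsilon^2\le d$ and $n\lambda^2\ge\kappa s^2$. For every $T\ge1$ and $\theta\in\Theta(s,\lambda)$, the output satisfies
$$\mathbb E_\theta\sin^2\angle(\hat v,v)\le R_T(\kappa\xi).$$
The two hypotheses may be replaced by the single hypothesis $sm\epsilon^2\le d$.

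*Proof.* Appendix §A.2. □

Up to logarithms, $n\lambda^2\ge\kappa s^2$ is the usual sample size for polynomial-time sparse PCA [7]. The alternative hypothesis always holds when $m=1$.

**Theorem 4.3 (Lower Bound for Every Protocol).** There are absolute constants $c_0,c,s_0>0$ such that, if
$$s\ge s_0,\qquad\lambda\le c_0,\qquad m\le\frac{c_0s}{\lambda^2\log^2d},\qquad\delta\le\frac{c_0}{sNm^2},\tag{4.1}$$
then $\mathcal R_T\ge c\,R_T(c\xi)$ for every $T\ge1$.

*Proof.* Appendix §B. □

**Corollary 4.4 (Number of Providers).** Assume (4.1), $\delta>0$ and $sm\epsilon^2\le d$. Let
$$N_T=\frac{sd}{m^2\epsilon^2\lambda^2}\min\{d^{1/T},s^{1/(T-1)}\},$$
where $s^{1/0}=\infty$. For a sufficiently small constant target risk, $N\ge cN_T$ is necessary and $N\ge C\kappa N_T$ is sufficient, uniformly in $T$.

*Proof.* Write $K_T$ for the minimum. The inequality $R_T(x)<1$ forces $x<1/K_T$. For $0<b\le1$, the inequality $x\le b/K_T$ gives $R_T(x)\le2b$. Apply Theorems 4.3 and 4.2, respectively. □

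These results have several consequences.

- **Privacy sets the convergence rate.** After the first round, each round multiplies the optimization term by the privacy error $\xi$, up to logarithms. No protocol achieves a smaller ratio. The two terms of $R_T(x)$ balance at
$$T=\min\Big\{2+\frac{\log s}{\log(1/x)},\ 1+\frac{\log d}{\log(1/x)}\Big\}.$$
For a given privacy error, the number of useful rounds thus stays bounded as $d$ grows with $s$ fixed.

- **The optimal start changes at $s=d^{1-1/T}$.** Below this sparsity the exponent is $1/(T-1)$ rather than $1/T$. The first round may locate many coordinates of the support. The proof shows, however, that it reveals only $O(1+s/(d\xi))$ nats about their signs, and that sign information governs all later progress.

- **The privacy error depends on the dimension.** The noise level in [13] does not depend on $d$, which presumes that one record changes an unnormalized message by $O(1)$ in norm. Under Assumption 2.3 a record has norm about $\sqrt d$. Under (4.1), no number of rounds removes the factor $d$ in $\xi$.

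- **A restriction on $m$ is necessary.** If $m\ge Cs\log d/\lambda^2$, each provider can compute an estimate $\hat v_i$ of small constant risk [10]. Since $\|\hat v_i\hat v_i^\top\|_F=1$, it may release this matrix with Gaussian noise of variance $C\log(2/\delta)/\epsilon^2$ per entry. Let $\bar Y$ be the average release. The maximizer of $u^\top\bar Yu$ over $s$-sparse unit vectors has loss at most $2\sup_u|u^\top(\bar Y-vv^\top)u|$. One round then achieves small constant risk with $O(s\log d\,\log(2/\delta)/\epsilon^2)$ providers. So the bound on $m$ in (4.1) can be relaxed by at most logarithmic factors.

## 5 Conclusion

In the regime of Corollary 4.4, the geometric term in distributed private sparse PCA is part of the minimax risk. We have determined both its ratio and its starting value up to logarithmic factors.

The lower bound applies to any model class that contains the Gaussian spiked model. The algorithm uses the identity background covariance. The exact logarithms, general covariances and principal subspaces of higher dimension are not settled here.

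## Appendix A: Analysis of Algorithm 1

### A.1 Proof of Theorem 4.1

A record enters only one provider's message in one round. Condition on the transcript before that round, and divide the reports for each query $E$ by $C_1\ell\sqrt{|E|}$.

The concatenation over the $L$ threads has Euclidean sensitivity at most $2\sqrt L$. Its noise has variance $8L\log(2/\delta)/\epsilon^2$ per entry. This is an $(\epsilon,\delta)$-private Gaussian mechanism [12, Theorem A.1]. Given this message, the rest of the transcript is generated without the record. □

### A.2 Proof of Theorem 4.2

Write $x=\kappa\xi$. The claim is trivial for $x\ge1$, so let $x<1$. If $sm\epsilon^2\le d$, then $n\lambda^2=sd/(m\epsilon^2\xi)\ge\kappa s^2$, so both hypotheses of the first statement hold.

Those hypotheses, $\Lambda\le2\ell$ and a large enough $C_3$ give
$$\eta_0\le\eta,\qquad \frac1n\le\xi,\qquad \Lambda^2\max(s\eta_0,\Gamma\eta)\le\omega:=10^{-4}.\tag{A.1}$$

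**Lemma A.1.** With probability at least $1-1/n$, every raw answer satisfies $|y_{(j,u)}-\theta_j\langle\theta,u\rangle|\le\tau$.

*Proof.* The queries of round $t$ are independent of batch $t$. Given the query, a record contributes a product of two centered Gaussians of variance at most 2. This product has mean $u_j+\theta_j\langle\theta,u\rangle$ and bounded sub-exponential norm.

There are at most $TLd^2$ answers. Also $T\le C\ell$, $L\le C\ell^2$ and $n_t\ge n/(2T)\ge\ell$. Apply sub-exponential tail bounds, Bernstein's inequality, Gaussian tail bounds and a union bound. With probability at least $1-1/n$, no clipping occurs and every squared error is at most
$$\frac{C\ell T}{n}+\frac{C\ell^3LT^2\log(2/\delta)N|E|}{n^2\epsilon^2}.$$
Since $N/(n^2\epsilon^2)=\xi\lambda^2/(sd)$, this is at most $\tau^2$ for large $C_2$. □

**Lemma A.2.** Suppose that $\|y-z\|_\infty\le\tau$, where $z=\gamma v_B$. Let $U\subseteq B$ be a set on which $|z_j|>3\tau$. Then
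$$\langle\bar y,z\rangle\ge\tfrac12\|\bar y\|^2,\qquad\|\bar y\|\ge\tfrac23|\gamma|\|v_U\|,\qquad\|\bar y-z\|\le3\tau\sqrt s.$$
In particular, if $\bar y\ne0$, then
$$\Big|\Big\langle\frac{\bar y}{\|\bar y\|},v\Big\rangle\Big|\ge\frac{\|\bar y\|}{2|\gamma|}\ge\frac{\|v_U\|}3.\tag{A.2}$$

*Proof.* A retained entry has $|y_j-z_j|<|y_j|/2$, so $z_j\neq0$ and $y_jz_j\ge y_j^2/2$. An entry in $U$ is retained and has $|y_j|\ge\frac23|z_j|$. A discarded entry has $|z_j|\le3\tau$. Summing over entries gives the three bounds. □

**A successful thread.** Order the entries of $v$ by decreasing magnitude. Summing over dyadic $r\le s$ gives $1\le\sum_r r\,v_{(r)}^2$. Hence, for some such $r$, there is a set $W$ of $r$ coordinates on which $v_j^2\ge1/(r\Lambda)$.

Call a thread with this $r$ *successful* if all its windows satisfy $|B_t\cap W|\ge rf_t/2$. This is automatic when $f_t=1$. Otherwise it fails with probability at most $4/(rf_t)$, by Chebyshev's inequality for the hypergeometric law.

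If $f_0<1$, then $rf_0=64$ and $f_1\ge f_0$, and the later fractions at least double until they reach one. A thread therefore fails with probability at most $3/16$. With probability at least $1-1/n$, some thread succeeds. Fix such a thread and assume the event of Lemma A.1.

**Growth of the overlap.** We claim that
$$\langle u_t,v\rangle^2\ge\frac{f_t}{128\Lambda}\qquad(1\le t<T).\tag{A.3}$$
We use throughout that $\|v_{W\cap B_t}\|^2\ge f_t/(2\Lambda)$.

For a diagonal start, $|E|\le128d/r$. By (A.1), $\tau^2\le129\omega\lambda^2/(r\Lambda)^2$, so $\tau\le\lambda/(4r\Lambda)$. Since $B_0$ meets $W$, the chosen coordinate has $v_l^2\ge1/(2r\Lambda)\ge f_1/(128\Lambda)$.

For a block start with $T\ge2$, we have $|E|\le256\Gamma d/r$. Thus $\tau^2\le257\omega\lambda^2/(r\Lambda)^2$ and $3\tau<\lambda/(r\Lambda)$. Column $l$ estimates $\|\theta\|^2v_lv_{B_1}$. Take $l\in W\cap B_0$, and let $l'$ be the chosen column. There are two cases.

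- If $|v_{l'}|\ge|v_l|$, apply (A.2) to column $l'$ with $U=W\cap B_1$.
- Otherwise $\|\bar y\|/|\gamma|$ is at least as large for $l'$ as for $l$. Apply the first inequality of (A.2) to $l'$ and the second to $l$.

In both cases $\langle u_1,v\rangle^2\ge f_1/(18\Lambda)$.

For $2\le t<T$, we have $|E|\le2\Gamma f_{t-1}d$ and $f_{t-1}\ge1/s$. Hence $\tau^2\le3\omega\lambda^2f_{t-1}/(s\Lambda^2)$. By induction, the target $z=\langle\theta,u_{t-1}\rangle\theta_{B_t}$ satisfies
$$z_j^2\ge\frac{\lambda^2f_{t-1}}{128\,r\Lambda^2}>9\tau^2\qquad(j\in W\cap B_t).$$
Now (A.2) gives $\langle u_t,v\rangle^2\ge f_t/(18\Lambda)$, which proves (A.3).

**The last round.** In every thread, every column of round $T$ estimates a multiple $z$ of the whole vector $v$. Lemma A.2 gives $\sin\angle(\bar y,v)\le3\sqrt s\,\tau/\|\bar y\|$, and the output minimizes this bound. Moreover $\|\bar y\|\ge\|z\|/2$ whenever $\|z\|\ge6\tau\sqrt s$. So for *any* last-round column,
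$$\sin^2\angle(\hat v,v)\le36s\tau^2/\|z\|^2,$$
the bound being trivial if $\|z\|<6\tau\sqrt s$.

If $T=1$, use a column $l\in W\cap B_0$. Then $\tau^2\le129\lambda^2\eta d/(sr)$ and $\|z\|^2\ge\lambda^2/(r\Lambda)$. The loss is at most $4644\Lambda\eta d\le dx$.

If $T\ge2$, then $\tau^2\le2\eta\lambda^2/s$. By (A.3), the loss is at most $9216\Lambda\eta/f_{T-1}\le1/(\Gamma f_{T-1})$. Since
$$f_{T-1}\ge\min\{1,\ \Gamma^{T-2}\max(1/s,\Gamma/d)\},$$
it is at most $x/2+x^{T-1}\min(s,dx)$. If $T$ was reduced to $2+\lceil\log_2s\rceil$, then $f_{T-1}=1$ and the loss is at most $x/2$.

The excluded events add at most $2/n\le x/2$ to the risk, and the loss never exceeds one. □

## Appendix B: Proof of Theorem 4.3

We track the information that the transcript carries about the signs of $\theta$, given its support and one provider's raw data. Conditioning on raw data accounts for everything that a provider can compute locally. We show that a round multiplies this information by at most about $1/\xi$, and that the first round is weaker by a factor $s/d$.

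Assume (4.1), with $c_0$ small and $s_0$ large. For nonnegative functions, write $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. This is jointly convex and at most $\int|q-q'|$. Its square root is a metric, which dominates total variation for probability densities.

### B.1 The prior

Fix $\alpha\in(0,1]$, to be chosen at the end. No constant will depend on it. Put
$$a^2=8\lambda/s,\qquad p=s/(2d),\qquad\text{so that}\quad Nm^2\epsilon^2a^4p=32/\xi.\tag{B.1}$$
Split $[d]$ into sets $J_1,J_2$ of sizes $\lceil d/2\rceil$ and $\lfloor d/2\rfloor$. Let $a_j=a$ on $J_1$ and $a_j=\alpha a$ on $J_2$.

Draw the $\theta_j$ independently, equal to $a_j$, $-a_j$ or $0$ with probabilities $p/2$, $p/2$ and $1-p$. Condition on the support $S$ having size at most $s$. Call the resulting law $\mu$, and call the points in its support *admissible*.

Write $\theta^{j\leftarrow u}$ for $\theta$ with entry $j$ replaced by $u$, and $\theta^{(j)}$ for $\theta$ with entry $j$ negated. Then
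$$\mu(\theta)\le p\,\mu(\theta^{j\leftarrow0})\qquad(j\in S).\tag{B.2}$$
The symbol $\mathbb E_\theta$ refers to running the protocol on records from $P_\theta$. The symbol $\mathbb E$ also averages over $\theta\sim\mu$.

### B.2 Gaussian estimates

Let $|w|\le1$ and $F(\theta)=\int w\,dP_\theta$. Define
$$\partial_jF(\theta)=F(\theta^{j\leftarrow a_j})-F(\theta^{j\leftarrow-a_j}),$$
$$\Delta_jF(\theta)=F(\theta^{j\leftarrow a_j})+F(\theta^{j\leftarrow-a_j})-2F(\theta^{j\leftarrow0}).$$
Neither depends on $\theta_j$. Since $F$ is even, $\partial_jF$ is odd. Also
$$F(\theta^{j\leftarrow\pm a_j})-F(\theta^{j\leftarrow0})=\tfrac12(\Delta_jF\pm\partial_jF)(\theta).\tag{B.3}$$

**Lemma B.1.** Let $\theta$ be admissible, and let $J\subseteq[d]$ satisfy $a_j\le b\le a$ for $j\in J$. Then
$$\sum_{j\in J}\sum_{l\ne j}(\partial_j\partial_lF(\theta))^2\le Ca^2b^2,\qquad\sum_{j\in J\setminus S}(\Delta_jF(\theta))^2\le Cb^4,\qquad\sum_{j\in J}(\partial_jF(\theta))^2\le Cs^2a^2b^2.$$

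*Proof.* Write a record as $g\theta+z$, with $g\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,I)$ independent. Shifting $\theta_j$ by $u$ amounts to inserting the factor $Z_j(u)=\exp(guz_j-g^2u^2/2)$ in the expectation of $w(g\theta+z)$. Given $g$, these factors are independent across $j$, have mean one, and satisfy $\mathbb E[Z_j(u)Z_j(u')\mid g]=e^{g^2uu'}$.

It follows that $\partial_j\partial_lF(\theta)=\mathbb E[w(g\theta+z)\phi_j\phi_l]$, where
$$\phi_j=Z_j(a_j-\theta_j)-Z_j(-a_j-\theta_j).$$
Given $g$, the variable $\phi_j$ has mean zero and second moment at most $4(e^{4g^2a_j^2}-1)\le16g^2a_j^2e^{4g^2a^2}$. The products $\phi_j\phi_l$ over distinct unordered pairs are therefore orthogonal. Since $a^2\le1/32$, their squared norms are at most $Ca_j^2a_l^2$. Bessel's inequality gives the first bound.

For $j\notin S$, we have $\Delta_jF(\theta)=\mathbb E[w(g\theta+z)\chi_j]$, where $\chi_j=Z_j(a_j)+Z_j(-a_j)-2$. These variables are orthogonal, with $\mathbb E\chi_j^2=4\,\mathbb E[\cosh(g^2a_j^2)-1]\le Ca_j^4$. Bessel's inequality gives the second bound.

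Finally, let $G=(\partial_jF)_{j\in J}$. By the first bound, negating one entry of $\theta$ moves $G$ by at most $Cab$. At most $s$ negations turn $G(\theta)$ into $-G(\theta)$, which gives the third bound. □

**Lemma B.2.** Let $\theta$ be admissible. Suppose that the records are independent with law $P_\theta$, except for at most $2m$ of them. Each exceptional record has a law $P_{\theta'}$, for some admissible $\theta'$ that differs from $\theta$ in at most two entries. Denote the resulting expectation by $\mathbb E'$. For any function $0\le\Phi\le B$ of the records and the transcript,
$$\mathbb E'\Phi\le e\,\mathbb E_\theta\Phi+Bd^{-6}.$$

*Proof.* We have $\|\theta'\theta'^\top-\theta\theta^\top\|_F\le6a^2\sqrt s=:\rho$. Let $q=2+6\log d$. By (4.1), $mq^2\rho^2\le1/4$.

Write the eigenvalues of $(I+\theta\theta^\top)^{-1}(I+\theta'\theta'^\top)$ as $1+\gamma_k$. Then $\sum_k\gamma_k^2\le\rho^2$. A Gaussian integral gives
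$$\int\Big(\frac{dP_{\theta'}}{dP_\theta}\Big)^qdP_\theta=\prod_k(1+\gamma_k)^{-(q-1)/2}\big(1-(q-1)\gamma_k\big)^{-1/2}\le e^{q^2\rho^2/2},$$
where we used $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$.

The joint likelihood ratio $\mathcal L$ thus satisfies $\mathbb E_\theta\mathcal L^q\le e$. Hence $\mathbb E_\theta[\mathcal L\mathbf 1\{\mathcal L>e\}]\le e^{2-q}=d^{-6}$. Split $\mathbb E_\theta[\mathcal L\Phi]$ according to whether $\mathcal L>e$. □

### B.3 What one provider knows about the signs

Given $S$, let $\zeta\in\{\pm1\}^S$ be the signs of $\theta$. The norm $\|\theta\|$ is determined by $S$. By Bayes' rule, the law of $\zeta$ given $(S,X_i)$ is the Ising measure
$$\nu(\zeta)\propto e^{\zeta^\top M\zeta/2},\qquad M_{jl}=\frac{a_ja_l}{1+\|\theta\|^2}\Big(\sum_{r=1}^mx_{ir}x_{ir}^\top-mI\Big)_{jl}\quad(j,l\in S).$$
Apply the standard bound for Gaussian sample covariances [23, Theorem 4.6.1] on the coordinates in $S$. With probability at least $1-2d^{-6}$,
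$$\|M\|\le Ca^2\big(m\lambda+\sqrt{m(s+\log d)}+s+\log d\big)\le\tfrac14.\tag{B.4}$$
The last inequality follows from (4.1).

For a scalar or vector function $G$ of the signs, write $|\nabla G|^2(\zeta)=\sum_{l\in S}\|G(\zeta)-G(\zeta^{(l)})\|^2$.

**Lemma B.3.** If $\|M\|\le1/4$, the following hold.

(a) $\operatorname{Ent}_\nu(f^2)\le C\,\mathbb E_\nu|\nabla f|^2$ for every real function $f$.

(b) $\mathbb E_\nu\|G\|^2\le C\,\mathbb E_\nu|\nabla G|^2$ for every odd vector function $G$.

(c) If $G$ is odd and $|\nabla G|\le B$ everywhere, then every probability law $\nu'$ satisfies
$$\mathbb E_{\nu'}\|G\|^2\le CB^2\big(1+\mathrm{KL}(\nu'\|\nu)\big).$$

*Proof.* Theorem 1 of [6] concerns the measure proportional to $e^{-\zeta^\top A\zeta/2}$, where $A$ is positive definite and $\|A\|<1$. It states that (a) holds with constant at most $C/(1-\|A\|)$. Taking $A=I/2-M$ gives the measure $\nu$ and proves (a).

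Linearizing (a) gives a Poincaré inequality. Since $\nu$ is symmetric, $\mathbb E_\nu G=0$ for odd $G$, and (b) follows.

For (c) we use the decomposition from [6]. Let $U=(M+I/4)^{1/2}$, so that $\|U\|^2\le1/2$. Give $(\zeta,y)$ the joint density proportional to $\exp(\langle Uy,\zeta\rangle-\|y\|^2/2)$. Then $\zeta\sim\nu$, and the signs are independent given $y$. The negative log-density of $y$ has Hessian at least $I-U^2\succeq I/2$.

Let $\phi=\|G\|$ and $\bar\phi(y)=\mathbb E[\phi\mid y]$. We have $|\nabla\phi|\le B$. For independent signs, the Efron–Stein inequality and [8, Theorem 6.7] then give
$$\operatorname{Var}(\phi\mid y)\le B^2,\qquad\Pr(\phi>\bar\phi(y)+u\mid y)\le e^{-u^2/(2B^2)}.$$

The Euclidean gradient of $\bar\phi$ is $U\operatorname{Cov}(\zeta,\phi\mid y)$. Its norm is at most $B$, because $\operatorname{Cov}(\zeta\mid y)\preceq I$. Concentration of Lipschitz functions under strongly log-concave measures [20] gives
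$$\Pr(\bar\phi>\mathbb E_\nu\phi+u)\le e^{-u^2/(4B^2)}.$$

By (b), $\mathbb E_\nu\phi\le CB$. Together these bounds yield $\mathbb E_\nu\exp(\phi^2/(CB^2))\le2$. Now apply the entropy inequality $\mathbb E_{\nu'}f\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^f$. □

### B.4 Reduction to one record

Given all records, $\Pi_t$ has density $\prod_if_{it}(\pi,X_i)$, where
$$f_{it}(\pi,X_i)=\prod_{u\le t}k_{iu}(y_{iu}\mid\pi_{u-1},X_i).$$
The law of $\Pi_0$ is absorbed in the reference measure.

**Lemma B.4 (Cut and paste [15, 9]).** Suppose that the providers' inputs are independent, and that each has two possible laws. Let $q_B$ be the transcript density when exactly the providers in $B$ use their second law. Then
$$H^2(q_\varnothing,q_{[N]})\le4\sum_iH^2(q_\varnothing,q_{\{i\}}).$$

*Proof.* Add silent providers until $N$ is a power of two, and put $\psi_B=\sqrt{q_B}$. For disjoint $B,B'$, the factorization gives $\psi_B\psi_{B'}=\psi_{B\cup B'}\psi_\varnothing$. Hence $\|\psi_B-\psi_{B'}\|=\|\psi_{B\cup B'}-\psi_\varnothing\|$ in $L^2$.

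For a partition of $[N]$ into an even number $k$ of parts,
$$\sum_{\{B,B'\}}\|\psi_B-\psi_{B'}\|^2\le k\sum_B\|\psi_B-\psi_\varnothing\|^2.$$
A random perfect matching of the parts contains each pair with probability $1/(k-1)$. So merging along some matching multiplies $\sum_B\|\psi_B-\psi_\varnothing\|^2$ by at most $k/(k-1)$. Iterate from the singletons, and use $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. □

Let $X_i^{r\leftarrow x}$ be $X_i$ with record $r$ replaced by $x$. Define $w_{irt}(x)$ by requiring $1+2\epsilon w_{irt}(x)$ to equal
$$\frac{f_{it}(\Pi_t,X_i^{r\leftarrow x})}{f_{it}(\Pi_t,X_i^{r\leftarrow0})}\quad\text{clipped to }[e^{-\epsilon},e^\epsilon].$$
Set $w_{irt}=0$ if the denominator vanishes. Then $|w_{irt}|\le1$. Let $F_{irt}(\theta)=\int w_{irt}\,dP_\theta$. The round structure enters through the following fact:
$$\text{the function }F_{irt}\text{ is determined by }(\Pi_{t-1},Y_{it},X_i).\tag{B.5}$$

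For $h\in[N]$, let $p_t(\theta,X_h)$ be the density of $\Pi_t$ when $X_h$ is fixed and all other records come from $P_\theta$. We also allow $h=0$, with $X_0$ empty.

**Lemma B.5.** Let $\theta,\theta',\theta''$ be admissible and agree outside entry $j$. Let the records in $X_h$ come from $P_{\theta''}$. Then
$$\mathbb E_{X_h}H^2\big(p_t(\theta,X_h),p_t(\theta',X_h)\big)\le Cm\epsilon^2\sum_{i,r}\mathbb E_\theta\big(F_{irt}(\theta')-F_{irt}(\theta)\big)^2+CNm^2\big(\delta+\epsilon^2a^2a_j^2d^{-4}\big).$$

*Proof.* First fix every record except $(i,r)$, and write $w=w_{irt}$ and $F=F_{irt}$. Let $q_x$ be the density of $\Pi_t$ when that record is $x$, and let $\tilde q_x=q_0(1+2\epsilon w(x))$. Privacy gives
$$\int|q_x-\tilde q_x|=\int(q_x-e^\epsilon q_0)_++\int(e^{-\epsilon}q_0-q_x)_+\le2\delta.$$

Let $Q_\theta$ and $\tilde Q_\theta$ be the averages of $q_x$ and $\tilde q_x$ over $x\sim P_\theta$. They are also within $2\delta$ in $L^1$. Moreover $\tilde Q_\theta=q_0(1+2\epsilon F(\theta))\ge q_0/e$. Therefore
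$$H^2(\tilde Q_\theta,\tilde Q_{\theta'})\le4e^2\epsilon^2\int\tilde Q_\theta\,(F(\theta')-F(\theta))^2.$$
The triangle inequality and $|F|\le1$ now give
$$H^2(Q_\theta,Q_{\theta'})\le C\epsilon^2\int Q_\theta\,(F(\theta')-F(\theta))^2+C\delta.\tag{B.6}$$

Next fix only $X_h$. By Lemma B.4, it suffices to change one provider $i\ne h$ from $P_\theta$ to $P_{\theta'}$, and then to sum over $i$. Change that provider's records one at a time. By the triangle and Cauchy–Schwarz inequalities, the squared distance is at most $m$ times the sum of the $m$ successive squared distances. By convexity, each of these is at most an average of (B.6) over the other records.

Now average over $X_h$ as well. In each term, at most $2m$ records have a law other than $P_\theta$. By Lemma B.1 and (B.3), $(F(\theta')-F(\theta))^2\le Cs^2a^2a_j^2$. Lemma B.2 replaces the expectation by $\mathbb E_\theta$, at the cost of a factor $e$ and an additive term $Ca^2a_j^2d^{-4}$. Summing proves the lemma. □

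### B.5 The information recursion

Define
$$I_t=\max_{h\in[N]}I(\theta;\Pi_t\mid S,X_h),\qquad D_t(J)=\max_{0\le h\le N}\mathbb E\sum_{j\in S\cap J}H^2\big(p_t(\theta,X_h),p_t(\theta^{(j)},X_h)\big).$$
Then $I_0=0$ and $I_t\le s\log2$.

**Proposition B.6.** Suppose that $a_j\le\beta a$ for all $j\in J$, where $\beta\le1$. For every $t\ge1$,
$$I_t\le1+CD_t([d]),\tag{B.7}$$
$$D_t(J)\le1+C\beta^2\xi^{-1}(1+I_{t-1}),\tag{B.8}$$
$$D_1(J)\le1+C\beta^2\xi^{-1}s/d.\tag{B.9}$$

*Proof of (B.7).* Given $(S,X_h)$, the mutual information is the integral over transcripts $\pi$ of $\operatorname{Ent}_\nu[p_t(\cdot,X_h)(\pi)]$. On the event (B.4), apply Lemma B.3(a) to the square root of this density and integrate over $\pi$. This gives the sum of squared Hellinger distances in $D_t([d])$. The complementary event contributes at most $2d^{-6}s\log2\le1$.

For the remaining two bounds put $b=\beta a$. We apply Lemma B.5 at most $2s$ times for each $\theta$. By (4.1), its remainders total at most
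$$1+CNm^2\epsilon^2a^2b^2p^2.$$
By (B.1), this is permitted in both (B.8) and (B.9). It remains to bound the main terms.

*Proof of (B.8).* For $j\in S\cap J$, use the triangle inequality through $\bar\theta=\theta^{j\leftarrow0}$. Apply Lemma B.5 to both resulting distances, with base point $\bar\theta$ and with $\theta''=\theta$. Then reindex the sum by $(\bar\theta,j)$. Each such pair arises from at most two values of $\theta$. By (B.2) and (B.3), the main term is at most
$$Cp\,m\epsilon^2\sum_{i,r}\mathbb E\sum_{j\in J\setminus S}\big[(\partial_jF_{irt}(\theta))^2+(\Delta_jF_{irt}(\theta))^2\big].\tag{B.10}$$
By Lemma B.1, the terms involving $\Delta_j$ sum to at most $Cb^4\le Ca^2b^2$ for each $(i,r)$.

For the other terms, condition on $(S,X_i,\Pi_{t-1},Y_{it})$. By (B.5), $G=(\partial_jF_{irt})_{j\in J}$ is now a fixed odd function of the signs. By Lemma B.1, $|\nabla G|\le Cab$.

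Let $\nu'$ be the law of the signs under this conditioning, and let $\nu$ be their law given $(S,X_i)$. The message $Y_{it}$ is generated from $(\Pi_{t-1},X_i)$ alone, so
$$\mathbb E\,\mathrm{KL}(\nu'\|\nu)=I(\theta;\Pi_{t-1},Y_{it}\mid S,X_i)=I(\theta;\Pi_{t-1}\mid S,X_i)\le I_{t-1}.$$
Use Lemma B.3(c) on the event (B.4), and the third bound of Lemma B.1 off it. This gives
$$\mathbb E\|G\|^2\le Ca^2b^2(1+I_{t-1}).$$
Substituting in (B.10) and using (B.1) proves (B.8).

*Proof of (B.9).* Apply Lemma B.5 directly with $\theta'=\theta^{(j)}$ and $\theta''=\theta$. By (B.1), it suffices to show, for $F=F_{ir1}$, that
$$\mathbb E\sum_{j\in S\cap J}(\partial_jF(\theta))^2\le Cp^2a^2b^2.\tag{B.11}$$

Given $(S,X_i)$, the function $F$ is independent of the signs. Apply Lemma B.3(b) on the event (B.4), and Lemma B.1 off it. The left side of (B.11) is then at most
$$C\,\mathbb E\sum_{j\in S\cap J}\ \sum_{l\in S\setminus\{j\}}(\partial_j\partial_lF(\theta))^2+Cs^2a^2b^2d^{-6}.$$

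In each summand, let $\bar\theta$ be $\theta$ with entries $j$ and $l$ set to zero. Then $\partial_j\partial_lF(\theta)=\partial_j\partial_lF(\bar\theta)$, and $\mu(\theta)\le p^2\mu(\bar\theta)$ by (B.2).

In the first round, the law of $F$ depends on $\theta$ only through the $m$ records of provider $i$. Lemma B.2 therefore gives
$$\mathbb E_\theta(\partial_j\partial_lF(\bar\theta))^2\le e\,\mathbb E_{\bar\theta}(\partial_j\partial_lF(\bar\theta))^2+Ca^2b^2d^{-6}.$$
Each triple $(\bar\theta,j,l)$ arises from at most four values of $\theta$. Summing over $j$ and $l$ with the first bound of Lemma B.1 proves (B.11). □

### B.6 From information to risk

Let $K=\max(1,1/\xi)$. Proposition B.6 with $J=[d]$ and $\beta=1$ gives
$$1+I_1\le C(1+Ks/d),\qquad1+I_t\le CK(1+I_{t-1}).$$
Also $1+I_t\le2s$. Now take $J=J_2$ and $\beta=\alpha$. For $T\ge2$, (B.8) yields
$$D_T(J_2)\le1+\alpha^2s\min\Big\{CK,\ (CK)^{T-1}\Big(\frac1s+\frac Kd\Big)\Big\}.$$
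For $T=1$, (B.9) yields $D_1(J_2)\le1+C\alpha^2sK/d$.

Put $x=c_1/K$, where $c_1$ is a sufficiently small absolute constant. In both cases
$$D_T(J_2)\le1+\frac{C\alpha^2s}{R_T(x)},$$
with $C$ independent of $T$. Choose $\alpha^2=c_2R_T(x)$, with $c_2$ small. Since $s\ge s_0\ge64$, we obtain $D_T(J_2)\le s/32$.

Let $\mathcal G$ be the event that $|S\cap J_1|\ge s/8$ and $|S\cap J_2|\ge s/8$. Before the conditioning in the definition of $\mu$, these counts have means at least $s/6$, and $|S|$ has mean $s/2$. Chebyshev's inequality gives $\mu(\mathcal G)\ge1/2$ for large $s_0$. On $\mathcal G$ we have $\lambda\le\|\theta\|^2\le8\lambda\le1$, so $\theta\in\Theta(s,\lambda)$.

For $\theta\in\mathcal G$, let $u=\theta_{J_1}/\|\theta_{J_1}\|$. Call $j\in S\cap J_2$ *wrong* if $\theta_j\hat v_j\langle\hat v,u\rangle\le0$. Every $j\in S\cap J_2$ satisfies $|v_j\langle v,u\rangle|\ge\alpha/\sqrt{8s}$. Therefore
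$$2\sin^2\angle(\hat v,v)=\|\hat v\hat v^\top-vv^\top\|_F^2\ge\|(\hat v\hat v^\top-vv^\top)u\|^2\ge\frac{\alpha^2}{8s}\,\#\{\text{wrong }j\}.$$

Negating $\theta_j$ preserves $\mu$, $\mathcal G$ and $u$. For every transcript, $j$ is wrong for at least one of $\theta$ and $\theta^{(j)}$. The two error probabilities thus sum to at least $1-H\ge(1-H^2)/2$, where $H$ is the Hellinger distance between the two transcript laws. Using $h=0$ in the definition of $D_T$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\#\{\text{wrong }j\}\big]\ge\frac14\Big(\frac s{16}-D_T(J_2)\Big)\ge\frac s{128}.$$

Every private protocol therefore has worst-case risk at least $\alpha^2/2048=c_2R_T(x)/2048$. If $\xi\le1$, then $x=c_1\xi$. If $\xi>1$, then $R_T(x)\ge c_1\ge c_1R_T(c_1\xi)$. Since $R_T$ is nondecreasing, $\mathcal R_T\ge c\,R_T(c\xi)$ follows in both cases. □
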